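# Every Finite Lattice is an Interval of Clauses under Implication

Claude

*Autonomous unpublished manuscript*

## Abstract

Nienhuys-Cheng and de Wolf proved that the function-free clauses, ordered by logical implication, form a lattice. In this paper we ask what that lattice looks like locally: which finite lattices occur as the set of *all* clauses lying between two given clauses?

Our main result is that every finite lattice occurs. One binary predicate suffices, without constants or background knowledge, and the two clauses can be computed from the lattice. The result fails for languages whose predicates have arity at most one. It also fails for subsumption, where the five-element diamond is not even a sublattice. It follows that least generalization and greatest specialization under implication obey no universal laws beyond those of all lattices, and that the first-order theory of the implication lattice is undecidable.

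## 1. Introduction

Inductive Logic Programming (ILP) looks for clauses that are general enough to explain some examples and specific enough to exclude others. Suppose we know that the clause we want is implied by $C$ and implies $D$. The remaining candidates form the *interval* between $C$ and $D$. For instance, if $C=P(x)$ and $D=P(x)\vee Q(y)\vee R(z)$, there are four candidates up to equivalence, and they form a Boolean lattice. What other shapes can such a search space have?

Plotkin (1970) constructed least generalizations under subsumption. Nienhuys-Cheng and de Wolf (1996) did the same for function-free clauses under implication, and showed that greatest specializations are unions. They concluded that a function-free clausal language ordered by implication is a lattice. Hence each of its intervals is a lattice too. As far as we know, it has not been asked which lattices arise in this way.

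The closest earlier work mostly concerns subsumption. Van der Laag and Nienhuys-Cheng (1994) studied infinite chains and missing covers among clauses. For positive clauses whose terms are variables, subsumption is the homomorphism order of relational structures. That order is a distributive lattice, and Nešetřil and Tardif (2000) determined its two-element intervals. For undirected graphs, an interval with more than two elements contains every countable partial order (Fiala, Hubička, Long, & Nešetřil, 2017).

In Reynolds' (1970) lattice of *atoms*, the atoms with an $n$-ary predicate and only variables as terms form a partition lattice. So every finite lattice is a sublattice for large $n$, by Pudlák and Tůma (1980). This does not carry over to clauses, where specialization is union instead of unification. Outside ILP, every finite lattice is known to be an interval in the Turing degrees (Lerman, 1971) and in lattices of varieties (Ježek, 1976).

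Table 1 summarizes our answer for function-free languages.

| Quasi-order | All arities at most 1 | Some arity at least 2 |
|---|---|---|
| Subsumption ($\succeq$) | no | no |
| Implication ($\models$) | no | **yes** |

Table 1: Is every finite lattice an interval?

The negative entries are easy and are proved in Section 3. The positive entry, proved in Section 4, is our main result. It has to overcome two difficulties. Firstly, there is no background knowledge in which to write down the lattice, so the clauses must enforce its structure themselves. Secondly, an interval contains every clause between its endpoints, however long, and each of these must be equivalent to one of the clauses we intended. Section 5 draws the consequences.

## 2. Preliminaries

We use the terminology of Nienhuys-Cheng and de Wolf (1996). Clauses are finite sets of literals, read as universally quantified disjunctions. We write $C^+$ and $C^-$ for the positive and negative parts of $C$. We write $C\succeq D$ if $C\theta\subseteq D$ for some substitution $\theta$, and $C\models D$ if every interpretation that falsifies $D$ falsifies $C$. A function-free clause may contain constants. In a union of clauses, the clauses are always standardized apart first.

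**Definition 1** If $C\models D$, the *interval between $C$ and $D$* under implication is the set of clauses $E$ with $C\models E\models D$, taken up to equivalence and ordered by implication. Intervals under subsumption are defined likewise. □

**Definition 2** The *components* of a clause are the classes of the least equivalence relation on its literals that relates any two literals sharing a variable. □

A clause subsumes $D$ iff each of its components does. We need the following published results.

1. Any two clauses have a least generalization under subsumption (LGS). Every clause has a subsume-equivalent subset that is *reduced*, i.e., subsumes no proper subset of itself. Subsume-equivalent reduced clauses are variants (Plotkin, 1970).
2. Under both orders, $C\cup D$ is a greatest specialization of $C$ and $D$. Under implication, every function-free clausal language is a lattice (Nienhuys-Cheng & de Wolf, 1996, Theorems 4 and 8, Corollary 4).
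3. *Gottlob's lemma:* if $C\models D$ and $D$ is not a tautology, then $C^+\succeq D^+$ and $C^-\succeq D^-$ (Gottlob, 1987).

The *diamond* is the lattice consisting of a top, a bottom and three pairwise incomparable elements.

## 3. Subsumption and Monadic Languages

The decomposition into components gives the subsumption lattice a semidistributive law.

**Proposition 1** *Let $D$ be an LGS of $D_1$ and $D_2$. If $C\cup D_1$ and $C\cup D_2$ are subsume-equivalent, then both are subsume-equivalent to $C\cup D$. Hence the diamond is not a sublattice of any clausal language ordered by subsumption.*

**Proof** Clearly $C\cup D\succeq C\cup D_1$. Let $E$ be a reduced subset of $C\cup D_1$ that is subsume-equivalent to it. A variant of $E$ is a subset of $C\cup D_2$. So each component of $E$ subsumes $C$, or subsumes both $D_1$ and $D_2$ and hence $D$. Thus $E\succeq C\cup D$. The three incomparable elements of the diamond violate this law. □

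**Proposition 2** *Let $C$ and $D$ be function-free clauses whose predicates have arity at most 1. If $C\models D$ and $D$ is not a tautology, then $C\succeq D$.*

**Proof** Suppose a component $K$ of $C$ does not subsume $D$. Take all constants and variables as the domain of an interpretation, and make every literal of $D$ false. If $K$ is a ground literal, it is not in $D$, and we can make it true. Otherwise $K$ has a single variable $x$. For each element $t$, choose a literal of $K\{x/t\}$ outside $D$ and make it true. Different $t$ involve different atoms, so these choices are compatible. The resulting interpretation satisfies $K$, hence $C$, and falsifies $D$. □

With a binary predicate, the argument by components breaks down for implication. Consider

$$
\begin{aligned}
K&=P(x',y')\leftarrow P(x,y),R(x,x'),Q_1(y),Q_2(y'),\\
D_1&=P(x_2,y_2)\leftarrow P(x_0,y_0),R(x_0,x_1),R(x_1,x_2),Q_1(y_0),Q_2(y_2),\\
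D_2&={}\leftarrow Q_1(y_1),Q_2(y_1).
\end{aligned}
$$

The clause $K$ has one component and implies neither $D_1$ nor $D_2$. Yet it implies $D_1\cup D_2$, by way of the atom $P(x_1,y_1)$. So implication lets clauses without common variables interact.

## 4. Intervals under Implication

Throughout this section, fix a clausal language with a predicate $P$ of arity at least 2. Also fix a finite lattice $L$ with order $\leq$, join $\sqcup$, bottom $0$ and top $1\neq0$. Let $L^+=L\setminus\{0\}$.

The plan is as follows. We view clauses as graphs, and give rules that assign each graph a *rank* in $L$. For each $a\in L^+$ we build a tree $T_a$ of rank $a$, which contains a test for the violation of each rule. We also build a graph $A$ of rank 0, which receives every $T_a$ with any one test cut out. Wherever $A$ is present, a single violation therefore completes all the trees $T_a$. If there is no violation, the interpretation itself computes ranks, and we show that the rank then decides which clauses of the interval it falsifies.

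The idea of making one clause stand for many rules is familiar from single-rule Datalog programs (Gottlob & Papadimitriou, 2003). Here the rules must also recognize the trees that test them.

### 4.1 Clauses as Graphs

**Definition 3** A *graph* is a set of vertices with *solid* arcs $x\to y$ and *dashed* arcs $x\dashrightarrow y$. It is *complete* if every ordered pair, including pairs $(x,x)$, carries at least one kind of arc. It is *consistent* if no pair carries both. We say $G$ *maps to* $H$ if there is a homomorphism from $G$ to $H$, i.e., a map preserving both kinds of arcs. □

Call a clause *pure* if its only predicate is $P$ and its only terms are variables. We write atoms as $P(x,y,\bar z)$, where $\bar z$ is empty if $P$ is binary. We use four translations.

- For a pure clause $C$, the graph $G(C)$ has the variables of $C$ as vertices. A literal $\neg P(x,y,\bar z)$ gives an arc $x\to y$, and a literal $P(x,y,\bar z)$ gives an arc $x\dashrightarrow y$.
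- For a finite graph $G$, the clause $C(G)$ has one such literal for each arc, with new variables $\bar z$ each time.
- For an interpretation $I$, the complete graph $N(I)$ has the domain of $I$ as vertices. It has $x\to y$ if $P(x,y,\bar z)$ is true for some $\bar z$, and $x\dashrightarrow y$ if it is false for some $\bar z$.
- For a non-empty complete consistent graph $N$, the interpretation $I(N)$ makes $P(x,y,\bar z)$ true iff $x\to y$. Other symbols are interpreted arbitrarily. Thus $N(I(N))=N$.

If $I$ falsifies a pure clause $C$, then $G(C)$ maps to $N(I)$. Moreover, $I$ falsifies $C(G)$ iff $G$ maps to $N(I)$. Isolated vertices will never matter.

### 4.2 The Rank of a Graph

The *attributes* are the elements of $L^+$ and one further symbol $\mathit{off}$. We let $\alpha,\beta$ range over attributes, and $a,b,d$ over $L^+$ unless stated otherwise. The number of rules listed below depends only on $L$. Let $k$ be that number plus one.

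We need the following *labels*, which we number $1,\ldots,\ell$:

$$\mathrm{Name},\ \mathrm{Rec},\ \mathrm{Tgt},\ \mathrm{Hub},\ \mathrm{Leg}_1,\ldots,\mathrm{Leg}_k,\quad\text{and}\quad \mathrm{On}_\alpha,\ \mathrm{Port}_\alpha\ \text{ for each }\alpha.$$

Since we have only one predicate, labels are encoded by trees.

**Definition 4** The *label tree* $\Lambda_i$ has two directed paths leaving its root, of lengths $10$ and $10(i+1)$. Their ends are called *peaks*. Each peak is also the end of a further directed path of length $10(\ell+2)$, called a *tail*. All arcs are solid, and the paths are otherwise disjoint. A vertex $x$ of a graph *has label $i$* if $\Lambda_i$ maps to the graph with the root going to $x$. □

By convention, the condition $\mathrm{Name}(x)$ also demands $\mathrm{Rec}(x)$. Likewise $\mathrm{On}_\alpha(x)$ also demands $\mathrm{Port}_\alpha(x)$, and $\mathrm{Port}_a(x)$ for $a\in L^+$ also demands $\mathrm{Tgt}(x)$. Vertices satisfying Name are called *named*. We write $W(p_1,\ldots,p_k,q)$ for the following condition, with auxiliary vertices $u_1,\ldots,u_k,u$:

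$$p_i\to u_i,\quad \mathrm{Leg}_i(u_i),\quad u_i\to u\quad(1\leq i\leq k),\qquad q\to u,\quad \mathrm{Hub}(u).$$

The rules are these, one for each choice of the parameters.

| Rule | Premise | Conclusion |
|---|---|---|
| R1($\alpha$) | $x\to q,\ \mathrm{On}_\alpha(q)$ | $\alpha(x)$ |
| R2($\alpha$) | $\alpha(x),\ x\dashrightarrow p,\ \mathrm{Port}_\alpha(p)$ | $\mathit{off}(p)$ |
| R3($a,b,d$), for $d\leq a\sqcup b$ | $a(x),\ b(x)$ | $d(x)$ |
| R4 | $\mathrm{Name}(z),\ z\to q,\ \mathrm{Tgt}(q),\ y\dashrightarrow q,\ \mathrm{Rec}(y)$ | $\mathit{off}(y)$ |
| R5($a$) | $\mathit{off}(p_1),\ldots,\mathit{off}(p_k),\ W(p_1,\ldots,p_k,q),\ x\to q,\ \mathrm{Port}_a(q)$ | $a(x)$ |

We regard a list of arc and label conditions as a graph, by attaching the label trees at their roots. Every premise is then a finite tree, with attributes demanded at some vertices.

**Definition 5** A *valuation* of a graph $G$ assigns a set of attributes to each vertex. It is *closed* if it satisfies all the rules. Let $v_G$ be the least closed valuation. The *rank* of $G$ is the join of those elements of $L^+$ that $v_G$ assigns to some named vertex. □

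A closed valuation pulls back along a homomorphism to a closed valuation. So if $h$ maps $G$ to $H$, then $v_G(x)\subseteq v_H(h(x))$ and $\mathrm{rank}(G)\leq\mathrm{rank}(H)$. Since premises are connected, the rank of a disjoint union is the join of the ranks.

**Definition 6** The *tests* $S_1,\ldots,S_k$ are the following rooted trees. For $i<k$, take the premise of the $i$-th rule, and let $\alpha(y)$ be its conclusion. Replace each condition $\beta(x)$ in the premise by $x\to x',\ \mathrm{On}_\beta(x')$, with $x'$ new. Then add a new root $t$ with $y\dashrightarrow t,\ \mathrm{Port}_\alpha(t)$. The result is $S_i$. The last test $S_k$ is the premise of R4, with root $y$.

The tree $T_a$ consists of

$$\mathrm{Name}(z),\quad z\to q,\quad \mathrm{Port}_a(q),\quad W(p_1,\ldots,p_k,q),$$

with a copy of $S_i$ attached at $p_i$ by its root, for each $i$. Let $T$ be the disjoint union of all $T_a$, and let $T_0$ be the empty graph. □

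### 4.3 A Bounding Graph

Next we define a complete consistent graph $M$. The graph of every clause in our interval will map to it. The *core* of $M$ has the following vertices, for all $a$ and $i$.

| Vertex | Solid arcs to | Attached labels | Level |
|---|---|---|---|
| $c$ | $s$, all $r_a$, all $o_a$, all $w_i$ | Name, Rec | 0 |
| $e$ | $r_{\mathit{off}}$, all $r_a$, all $o_a$, all $w_i$ | Rec | 0 |
| $f$ | all $r_a$ | none | 0 |
| $s$ | none | Tgt | 1 |
| $r_a$ | $w$, all $w_i$ | $\mathrm{On}_a$, $\mathrm{Port}_a$, Tgt | 1 |
| $o_a$ | $r_{\mathit{off}}$, all $w_i$ | $\mathrm{Port}_a$, Tgt | 1 |
| $o_{\mathit{off}}$ | $r_{\mathit{off}}$, all $w_i$ | $\mathrm{Port}_{\mathit{off}}$ | 2 |
| $r_{\mathit{off}}$ | all $w_i$ | $\mathrm{On}_{\mathit{off}}$, $\mathrm{Port}_{\mathit{off}}$ | 4 |
| $w_i$ | $w$ | $\mathrm{Leg}_i$ | 5 |
| $w$ | none | Hub | 6 |

To obtain $M$, attach separate copies of the indicated label trees. Then put a dashed arc on every pair that has no solid arc.

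A *graph over $M$* is a graph together with a homomorphism $g$ to $M$. We say that $x$ *lies over* $g(x)$. A vertex is *central* if it lies over the core, and a solid arc is *central* if both its ends are. Central arcs increase the level, so a directed walk of central arcs has length at most 6.

The first lemma says that labels do not arise by accident.

**Lemma 1** *Let $G$ be a graph over $M$. Obtain $G'$ by adding any number of dashed arcs and central arcs, such that directed walks of central arcs have length at most 9. If $\Lambda_i$ maps to $G'$ with the root going to $x$, then this map uses no central arc, and $\Lambda_i$ is attached to $g(x)$ in $M$.*

**Proof** No solid arc of $M$ enters the core from outside. So a directed solid walk in $G'$ consists of at most 9 central arcs, followed by a walk lying over one of the four paths of a label tree. Unless it lies over a tail, its length is at most $9+10(\ell+1)$. Hence the tails of $\Lambda_i$ are sent over whole tails, and its peaks over peaks.

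Thus $x$ has walks of lengths $10$ and $10(i+1)$ that end over peaks. From a vertex outside the core, all directed solid walks to a peak have the same length, so $x$ is central. The length of each of the two walks is then its number of central arcs plus a multiple of 10. Hence neither has a central arc, and the longer one shows that $\Lambda_i$ is attached to $g(x)$. □

So the labels in $M$ are exactly those in the table. Also, adding or deleting central arcs within the stated bound changes no labels. We will repeatedly use the following consequence.

> (∗) In a graph over $M$, the rules R1($a$) and R5($a$) can apply to an arc $x\to q$ only if $\mathrm{Port}_a(q)$ holds and $q$ lies over $r_a$. Apart from R3, no other rules produce attributes in $L^+$.

**Lemma 2** *In a graph $G$ over $M$, the valuation $v_G$ assigns elements of $L^+$ only to vertices over $c,e,f$. It assigns $\mathit{off}$ only to vertices over $e$ or some $o_\alpha$.*

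**Proof** In $M$, give all of $L^+$ to $c,e,f$, and give $\mathit{off}$ to $e$ and all $o_\alpha$. It suffices to show that this valuation is closed. The vertices with attribute $\alpha$ are exactly those with a solid arc to $r_\alpha$. This verifies R1 and R5. It also verifies R2, since $o_\alpha$ has $\mathit{off}$. R3 is clear. The premise of R4 holds only for $z=c$, $q=s$, $y=e$, and $e$ has $\mathit{off}$. □

**Lemma 3** *The tree $T_a$ maps to $M$ and has rank $a$.*

**Proof** Send $z,q,u_i,u$ to $c,r_a,w_i,w$. Inside the tests, send each vertex required to be $\mathrm{On}_\beta$ to $r_\beta$, and the other vertices as follows.

| Test | Images | Image of the root |
|---|---|---|
| for R1($b$) | $x\mapsto f$ | $o_b$ |
| for R1($\mathit{off}$) | $x\mapsto e$ | $o_{\mathit{off}}$ |
| for R2($b$) | $x\mapsto f,\ p\mapsto o_b$ | $o_{\mathit{off}}$ |
| for R2($\mathit{off}$) | $x\mapsto e,\ p\mapsto o_{\mathit{off}}$ | $o_{\mathit{off}}$ |
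| for R3 with conclusion $d(x)$ | $x\mapsto f$ | $o_d$ |
| for R4 | $z\mapsto c,\ q\mapsto s,\ y\mapsto e$ | $o_{\mathit{off}}$ |
| for R5($b$) | $p_i\mapsto e,\ u_i\mapsto w_i,\ u\mapsto w,\ q\mapsto r_b,\ x\mapsto f$ | $o_b$ |
| $S_k$ | $z\mapsto c,\ q\mapsto s$ | $e$ |

Label trees go to the corresponding label trees. Every image of a root has solid arcs to all $w_i$, so we have a homomorphism. By Lemma 1, each vertex of $T_a$ has just the labels attached to it.

Now consider $v_{T_a}$. In the copy of $S_i$ with $i<k$, R1 restores the attributes that were replaced in Definition 6. Then the $i$-th rule applies, and R2 gives $\mathit{off}(p_i)$. R4 gives $\mathit{off}(p_k)$. So R5($a$) gives $a(z)$, and the rank is at least $a$.

Conversely, the only central arc leaving $z$ ends over $r_a$. The central arcs leaving the other named vertices end over $s$. By (∗), the rank is at most $a$. □

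From now on we regard $T_a$ as a graph over $M$ by this map. The next lemma will supply the countermodels that keep different ranks apart.

**Lemma 4** *Every finite graph $G$ over $M$ can be extended, by adding arcs, to a complete consistent graph of the same rank.*

**Proof** The graph $G$ is consistent because $M$ is. Let $j=\mathrm{rank}(G)$. Obtain a valuation $v$ from $v_G$ by giving each Rec vertex all $a\leq j$, and closing under R3. Then named vertices have exactly the elements $a\leq j$ of $L^+$. The attribute $\mathit{off}$ is unchanged, and $v$ still obeys the bounds of Lemma 2.

Call a Tgt vertex $q$ *marked* if $G$ has a solid arc to $q$ from a named vertex, or if $\mathrm{Port}_a(q)$ holds for some $a\leq j$. On a pair $(x,q)$ without an arc, put a solid arc if

1. for some $\alpha$ we have $\mathrm{Port}_\alpha(q)$, $\alpha\in v(x)$ and $\mathit{off}\notin v(q)$, or
2. $\mathrm{Rec}(x)$ holds and $q$ is marked.

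Otherwise put a dashed arc. Call the resulting complete consistent graph $N$.

We first check that labels are unchanged. Give each central vertex the level of its image, except that vertices over $o_{\mathit{off}}$ without the attribute $\mathit{off}$ get level 3. Old central arcs still increase the level. A new solid arc of type 1 with $\alpha=\mathit{off}$ goes from level at most 2 to level 3 or 4. All other new solid arcs go from level 0 to level 1. So Lemma 1 applies. Moreover, no new solid arc ends in a Leg or Hub vertex, so the relation $W$ is unchanged too.

We now show that $v$ is closed on $N$. R3 holds by construction.

*R1 and R5.* If the arc $x\to q$ is old, the premise already held in $G$. If it is new and of type 1, the conclusion holds because $q$ has only one Port label. If it is of type 2, then $q$ is a Tgt vertex, so the conclusion is $a(x)$ for the $a\in L^+$ with $\mathrm{Port}_a(q)$. Since $x$ is a Rec vertex, it suffices to show $a\leq j$. As $q$ is marked, either this holds outright, or $G$ has an arc $z\to q$ with $z$ named. In the latter case the same rule gives $a(z)$ in $G$, so again $a\leq j$.

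*R2.* Suppose $\alpha\in v(x)$, $x\dashrightarrow p$ and $\mathrm{Port}_\alpha(p)$. If the arc is new, then condition 1 failed, so $p$ has $\mathit{off}$. If the arc is old and $\alpha\in v_G(x)$, the rule applied in $G$. Otherwise $\alpha\in L^+$, and $x$ lies over $c$ or $e$. This is impossible, since $M$ has no dashed arc from $c$ or $e$ to any $r_a$ or $o_a$.

*R4.* Suppose the premise holds for $z,q,y$. Then $q$ is marked. This is clear if $z\to q$ is old or of type 2. If it is of type 1, then $\mathrm{Port}_a(q)$ holds with $a\in v(z)$, so $a\leq j$. By condition 2, the arc $y\dashrightarrow q$ must therefore be old. So $q$ lies over $s$ and has no Port label. It is thus marked by an old arc from a named vertex, and R4 gave $\mathit{off}(y)$ in $G$.

Hence $\mathrm{rank}(N)\leq j$. The reverse inequality holds since $G$ maps to $N$. □

### 4.4 A Universal Graph of Rank 0

**Definition 7** A graph is *harmless* if it is finite, maps to $M$ and has rank 0. □

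The next lemma is an instance of the duality for forbidden trees (Feder & Vardi, 1998; Nešetřil & Tardif, 2000). We give the usual argument in the form we need.

**Lemma 5** *One can compute a harmless graph $A$ to which every harmless graph maps.*

**Proof** Call a connected subgraph of a premise, with its attribute conditions and a chosen root, a *fragment*. There are finitely many fragments. Let $G$ be harmless, with homomorphism $g$ to $M$. Identify two vertices if they have the same image under $g$, the same value under $v_G$, and the same fragments holding at them under $v_G$. The quotient graph maps to $M$ and inherits a valuation from $v_G$.

We show, by induction on size, that a fragment holding at a class $[x]$ holds at $x$. The attribute conditions on its root hold at $x$. Consider a branch, consisting of the root, an arc at the root, and the smaller fragment beyond that arc. The image of this arc comes from an arc of $G$ between some $x'\in[x]$ and some $y$. By induction the smaller fragment holds at $y$. So the branch holds at $x'$, and hence at $x$. Branches meet only in the root, so the whole fragment holds at $x$.

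Thus the inherited valuation is closed, and named classes consist of named vertices. The quotient is therefore harmless, and its size is bounded by a number computable from $L$. Let $A$ be the disjoint union of all harmless graphs within this bound, one for each isomorphism type. □

Let $U_{a,i}$ be $T_a$ with the copy of $S_i$ removed, including its root $p_i$.

**Definition 8** A vertex $p$ of a graph $G$ is *live* if, for all $a$ and $i$, there is a homomorphism $h$ from $U_{a,i}$ to $G$ with $p\to h(u_i)$. To *make $p$ live* is to add disjoint copies of all $U_{a,i}$, with a solid arc from $p$ to the vertex $u_i$ of each. □

Homomorphisms preserve liveness. The purpose of the definition is the following.

> (∗∗) If some test maps to $G$ with its root going to a live vertex, then $T$ maps to $G$.

**Lemma 6** *Let $G$ be a harmless graph over $M$, and let $p$ lie over $c$ or some $r_\alpha$. Then making $p$ live yields a harmless graph, and $g$ extends to it.*

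**Proof** Each $U_{a,i}$ is harmless. Indeed, by (∗) only the arc $z\to q$ could give a named vertex an attribute in $L^+$. R1 does not apply to this arc, since $q$ has no On label. R5 would have to use $u$ as its Hub vertex and $u_i$ as its $\mathrm{Leg}_i$ vertex, but no arc enters $u_i$.

So the disjoint union of $G$ and the copies is harmless. The added arcs $p\to u_i$ lie over arcs of $M$. They are central, so they change no labels. In each premise, every solid arc outside the label trees ends in a labelled vertex. Since $u_i$ has only the label $\mathrm{Leg}_i$, an added arc can serve only as the arc $p_i\to u_i$ in R5. That would require $\mathit{off}(p)$, which Lemma 2 excludes. Hence the least closed valuation of the disjoint union remains closed. □

### 4.5 The Rank Decides Implication

We now come to the central lemma. It says that in a complete graph which receives $A$ but not $T$, the rank is the only obstacle to receiving a finite graph over $M$.

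**Lemma 7** *Let $\eta$ be a homomorphism from $A$ to a complete graph $N$, and suppose $T$ does not map to $N$. Let $G$ be a finite graph over $M$ with $\mathrm{rank}(G)\leq\mathrm{rank}(N)$. Then there is a map $h$ from the vertices of $G$ to those of $A$ such that each arc of $G$, say from $x$ to $y$, satisfies one of the following:*

1. *$A$ has an arc of the same kind from $h(x)$ to $h(y)$;*
2. *the arc is solid, and $N$ has no dashed arc from $\eta h(x)$ to $\eta h(y)$.*

**Proof** Define a valuation $v$ of $N$ by letting $\alpha\in v(x)$ iff $x$ has a solid arc to an $\mathrm{On}_\alpha$ vertex. By (∗∗), no test maps to $N$ with its root at a live vertex. We use this three times.

*Step 1: $v$ is closed.* A single vertex with the label trees demanded by $\mathrm{On}_\alpha$ is harmless, with that vertex over $r_\alpha$. Make it live. By Lemmas 6 and 5 the result maps to $A$, so $N$ has a live $\mathrm{On}_\alpha$ vertex $t$.

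Suppose the premise of the $i$-th rule holds under $v$, and its conclusion is $\alpha(y)$. If $y\dashrightarrow t$, then $S_i$ maps to $N$ with root $t$, which is impossible. Since $N$ is complete, we have $y\to t$. Hence $\alpha\in v(y)$.

*Step 2: every live Rec vertex $y$ of $N$ has all $a\leq\mathrm{rank}(N)$ in $v(y)$.* Suppose $b\in v_N(z)$ for a named vertex $z$. By Step 1, $b\in v(z)$, so $z\to q$ for some $\mathrm{On}_b$ vertex $q$. This $q$ is a Tgt vertex. If $y\dashrightarrow q$, then $S_k$ maps to $N$ with root $y$. So $y\to q$, and $b\in v(y)$. The join of all such $b$ is $\mathrm{rank}(N)$, and $v$ is closed under R3.

*Step 3: constructing $h$.* Let $Z$ be the set of named vertices of $G$. Let $Q$ be the set of vertices that lie over $r_a$ and satisfy $\mathrm{Port}_a$, for some $a\leq\mathrm{rank}(G)$. Delete all solid arcs from $Z$ to $Q$. This changes no labels.

The remaining graph is harmless. Otherwise, by (∗), some named $z$ would obtain an attribute $a$ through a remaining arc $z\to q$, with $\mathrm{Port}_a(q)$ and $q$ over $r_a$. Then also $a\in v_G(z)$. So $a\leq\mathrm{rank}(G)$, and that arc was deleted.

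Now make every vertex of $Z\cup Q$ live. By Lemmas 6 and 5, there is a homomorphism $h$ from the result to $A$. Every arc of $G$ that was not deleted satisfies alternative 1.

Let $z\to q$ be a deleted arc, with $\mathrm{Port}_a(q)$. Then $a\leq\mathrm{rank}(N)$, and $\eta h(z)$ is a live Rec vertex. By Step 2, it has a solid arc to an $\mathrm{On}_a$ vertex. Furthermore, $\eta h(q)$ is a live $\mathrm{Port}_a$ vertex. If $\eta h(z)\dashrightarrow\eta h(q)$, then the test for R1($a$) would map to $N$ with root $\eta h(q)$. So alternative 2 holds. □

**Theorem 1 (Existence of all finite intervals)** *Let $\mathcal C$ be a clausal language with a predicate $P$ of arity at least 2, and let $L$ be a finite lattice. One can compute clauses $E_a$, for $a\in L$, containing only $P$ and variables, such that:*

1. *for all $a,b\in L$, we have $E_a\models E_b$ iff $a\leq b$;*
2. *every $C\in\mathcal C$ with $E_0\models C\models E_1$ is logically equivalent to some $E_a$.*

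**Proof** The one-element lattice is trivial, so we may use the construction above. Let $B$ be the clause whose variables are the vertices of $A$ and which contains, for *every* tuple $\bar z$ of these variables,

$$\neg P(x,y,\bar z)\ \text{ for each arc } x\to y\text{ of }A,\qquad P(x,y,\bar z)\ \text{ for each arc } x\dashrightarrow y\text{ of }A.$$

Put $E_a=B\cup C(T_a)$ for $a\in L$, and $E=B\cup C(T)$. Thus $E_0=B$. For a pure clause $C$, write $\mathrm{rank}(C)$ for $\mathrm{rank}(G(C))$. By Lemma 3, $\mathrm{rank}(E_a)=a$ and $\mathrm{rank}(E)=1$.

Let $\mathcal J$ be the set of all $C\in\mathcal C$ with $B\models C\models E$. It contains $E$ and every $E_a$. Since $A$ and $T$ map to $M$, the interpretation $I(M)$ falsifies $E$. So $E$ is not a tautology, and by Gottlob's lemma each $C\in\mathcal J$ is pure. As $I(M)$ also falsifies $C$, the graph $G(C)$ maps to $M$.

We claim that if $I$ falsifies $B$ but not $E$, then for each $C\in\mathcal J$,

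$$I\text{ falsifies }C\quad\text{iff}\quad \mathrm{rank}(C)\leq\mathrm{rank}(N(I)).$$

From left to right this holds because $G(C)$ maps to $N(I)$. Conversely, let $\eta$ be an assignment falsifying $B$. It maps $A$ to $N(I)$. Since $I$ does not falsify $E$, the graph $T$ does not map to $N(I)$. Take $h$ from Lemma 7 for $G(C)$. Then the assignment $\eta h$ falsifies each literal of $C$. Under alternative 1, $h$ sends the literal to a literal of $B$. Under alternative 2, the literal is negative, and $P(\eta h(x),\eta h(y),\bar z)$ is true for all $\bar z$. This proves the claim.

Now let $C,C'\in\mathcal J$ with $\mathrm{rank}(C)\leq\mathrm{rank}(C')$, and let $I$ falsify $C'$. Then $I$ falsifies $B$. If it falsifies $E$, it falsifies $C$ because $C\models E$. Otherwise it falsifies $C$ by the claim. Hence $C\models C'$.

It follows that $a\leq b$ implies $E_a\models E_b$, and that every $C\in\mathcal J$ is equivalent to $E_{\mathrm{rank}(C)}$. In particular $E$ is equivalent to $E_1$, so part 2 holds.

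Finally, suppose $E_a\models E_b$. By Lemma 4, the disjoint union of $A$ and $T_b$ extends to a complete consistent graph $N$ of rank $b$. The interpretation $I(N)$ falsifies $E_b$, hence $E_a$. So $T_a$ maps to $N$, and $a\leq b$. □

If more general clauses are drawn higher, as is usual in ILP, this interval is the dual of $L$. Applying the theorem to the dual gives $L$ itself. Note that $\mathcal C$ may contain constants and function symbols.

## 5. The Lattice of Function-Free Clauses

We can now complete Table 1.

**Corollary 1 (Characterization of the languages)** *In a function-free clausal language ordered by implication, every finite lattice is isomorphic to an interval iff the language has a predicate of arity at least 2.*

**Proof** One direction is Theorem 1. For the other, suppose all arities are at most 1, and consider the diamond with one extra element added at the specific end. If this were an interval, the diamond itself would be an interval of non-tautologous clauses. By Proposition 2 it would be an interval under subsumption, contradicting Proposition 1. □

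In the next two corollaries, $\mathcal C$ is a function-free clausal language with a predicate of arity at least 2, taken up to logical equivalence. Its lattice operations are least generalization and greatest specialization under implication.

**Corollary 2 (No further laws)** *A universal sentence in the language of lattices holds in $\mathcal C$ iff it holds in all lattices. The set of these sentences is decidable.*

**Proof** We use a standard argument (McKinsey, 1943). Suppose the sentence fails in some lattice, and let $X$ be the finite set of values of its subterms under a falsifying assignment. The joins of non-empty subsets of $X$, together with the meet of $X$, form a finite lattice. All the subterms have the same values there. By Theorem 1 this finite lattice is a sublattice of $\mathcal C$, so the sentence fails in $\mathcal C$.

The converse holds because $\mathcal C$ is a lattice. To decide a sentence, search simultaneously for a proof from the lattice axioms and for a finite counterexample. □

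Thus no law such as that of Proposition 1 survives the step from subsumption to implication.

**Corollary 3 (Undecidability)** *The first-order theory of $(\mathcal C,\models)$ is undecidable.*

**Proof** Taitslin (1962) proved that no decidable set contains all sentences true in every lattice while excluding all sentences false in some finite lattice. For a sentence $\varphi$, let $\varphi^*$ be the first-order sentence saying that every interval satisfies $\varphi$. If $\varphi$ is true in every lattice, then $\varphi^*$ holds in $\mathcal C$. If $\varphi$ is false in some finite lattice, then $\varphi^*$ fails in $\mathcal C$ by Theorem 1. So the set of $\varphi$ for which $\varphi^*$ holds in $\mathcal C$ is undecidable. □

This holds even though implication in $\mathcal C$ is decidable and both lattice operations are computable (Nienhuys-Cheng & de Wolf, 1996).

## 6. Conclusion

Subsumption and implication both turn the function-free clauses into a lattice, and they have the same greatest specializations. Locally, the two lattices are very different. Under subsumption, the decomposition into components restricts the possible shapes of a search space. Under implication, one binary predicate is enough for the space between two clauses to be any prescribed finite lattice. A search method for implication therefore cannot rely on any order-theoretic property of finite intervals that fails in some finite lattice.

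The clauses we construct are very large, and they have many positive literals. We leave open which finite orders occur as intervals in a function-free Horn language, and which infinite lattices occur as intervals of general clauses.

## References

Feder, T., & Vardi, M. Y. (1998). The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. *SIAM Journal on Computing, 28*, 57–104.

Fiala, J., Hubička, J., Long, Y., & Nešetřil, J. (2017). Fractal property of the graph homomorphism order. *European Journal of Combinatorics, 66*. arXiv:1606.07881.

Gottlob, G. (1987). Subsumption and implication. *Information Processing Letters, 24*, 109–111.

Gottlob, G., & Papadimitriou, C. (2003). On the complexity of single-rule datalog queries. *Information and Computation, 183*, 104–122.

Ježek, J. (1976). Intervals in the lattice of varieties. *Algebra Universalis, 6*, 147–158.

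Lerman, M. (1971). Initial segments of the degrees of unsolvability. *Annals of Mathematics, 93*, 365–389.

McKinsey, J. C. C. (1943). The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic, 8*, 61–76.

Nešetřil, J., & Tardif, C. (2000). Duality theorems for finite structures (characterising gaps and good characterisations). *Journal of Combinatorial Theory, Series B, 80*, 80–97.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1996). Least generalizations and greatest specializations of sets of clauses. *Journal of Artificial Intelligence Research, 4*, 341–363. arXiv:cs/9605102.

Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence, 5*, 153–163.

Pudlák, P., & Tůma, J. (1980). Every finite lattice can be embedded in a finite partition lattice. *Algebra Universalis, 10*, 74–95.

Reynolds, J. C. (1970). Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence, 5*, 135–151.

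Taitslin, M. A. (1962). Effective inseparability of the sets of identically true and finitely refutable formulas of elementary lattice theory (in Russian). *Algebra i Logika, 1*(3).

van der Laag, P. R. J., & Nienhuys-Cheng, S.-H. (1994). Existence and nonexistence of complete refinement operators. In *Proceedings of ECML-94*, pp. 307–322. Springer.
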